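# The Limits of Attacker Deception: What Can a Defender Guarantee without Knowing the Attacker's Payoffs?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In security games, an attacker can mislead a learning defender by imitating a false behavior model. This paper determines what the defender can guarantee when the attacker's payoffs are arbitrary and unknown and the learning outcome is uncertain. There are three results. First, for any utility level τ, one defense obtains 3τ/4, up to a term that vanishes with the learning error, against every attacker from which a fully informed defender could obtain τ. The constant is optimal, and it does not depend on the number of targets or on scheduling constraints. More generally, one integral condition separates the achievable guarantees from the unachievable ones. Second, against a maximin attacker, any learning uncertainty raises the constant from 3/4 to 1, and private knowledge of the error removes the condition altogether. Third, the constant 3/4 persists in repeated games with no behavior model and partly observed attacks, where it yields a polynomial-time approximation of the optimal Bayesian defense.

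## 1 Introduction

Security agencies estimate an attacker's preferences from past attacks and plan their patrols accordingly. An attacker who anticipates this can act as if it had other preferences, and can thereby push a credulous defender down to his maximin utility [10,17]. The defender's remedy is to commit in advance to a *defense function*, which specifies a strategy for each learning outcome.

Nguyen and Yadav [18] found the optimal such function when the attacker misrepresents its rationality and the defender learns it with bounded error. Their function rewards one range of behaviors and punishes the rest. It is universal: private knowledge about the error cannot improve it. However, both the reward and the punishment are computed from the attacker's true payoffs, which are usually the very thing that the defender is trying to learn. Without them, it is not clear how to punish at all.

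We remove this assumption. Our attacker has arbitrary private payoffs and may imitate a Quantal Response model with any payoffs and any rationality. The defender has no prior over them.

First, we show that a punishment needs no payoff information. Proportionally fair coverage of the predicted attacks inflicts on *every* attacker at least 3/4 of the loss that a punishment tailored to it would inflict. This leads to a sharp criterion. Suppose that the defender wants utility $g(u)$ against every attacker whose full-information value is $u$. As the learning error vanishes, he can have it in every security game if

$$\int_0^\infty \frac{g(u)}{u^2}\,du<\frac34 .$$

If the integral exceeds 3/4, expected-utility attackers prevent it in some game.

Second, we determine what uncertainty is worth. Against the maximin attacker of [18], the threshold is 1 instead of 3/4. If the defender also knows that his error is continuously distributed, he obtains almost his Stackelberg value against all attackers at once. So private knowledge, which is worthless when payoffs are known, is worth an unbounded factor when they are not.

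Third, we drop the imitation model. In a repeated game, any menu of outcomes that the attacker weakly prefers to its minimax utility can be enforced at almost 3/4 of its value. One linear program therefore gives a $(3/4-\epsilon)$-approximation of the optimal defense for any finite prior.

## 2 Related Work

Imitative deception of a learning leader was introduced in [11], and optimal deceptions were characterized in [4,10,17]. The counter-deception methods of [16,18] assume known payoffs. The closest work with unknown payoffs is by Gan et al. [10]. They maximize the worst-case ratio to the Stackelberg value over a known finite set of types, and propose a heuristic for infinite or unknown sets. We give tight bounds on that ratio when the attacker may imitate any type.

In general repeated games, an uninformed leader cannot always obtain his Stackelberg value [1,6], although he can learn it if the follower discounts the future [12]. Arunachaleswaran et al. [2] compute near-optimal commitments for a finite prior. For expected utility without a no-regret restriction, their running time is exponential in the smaller of the game size and the number of types. Section 6 uses their design of a menu backed by a fallback algorithm, with a new fallback.

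Our tools come from several areas. Proportional fairness is due to Kelly [14], and 3/4 is also the efficiency bound of Johari and Tsitsiklis [13] for proportional allocation. Lemma 1 is an envelope argument in the manner of Myerson [15]. Randomized thresholds are standard in prior-free pricing [3], and the same integral occurs in game-theoretic probability [8]. That a designer can exploit maximin agents is known from ambiguous mechanism design [5,7,9].

## 3 Background

**Stackelberg Security Games.** There are $T\ge2$ targets. The set $X\subseteq[0,1]^T$ of coverage vectors is compact, convex and closed under lowering coordinates, and it contains the unit vectors $e_t$. This includes the budget constraint $\sum_t x_t\le L$, and any scheduling constraints under which coverage may be withheld. An attack on $t$ gives

$$U^d_t(x_t)=x_tR^d_t+(1-x_t)P^d_t,\qquad U^a_t(x_t)=x_tP^a_t+(1-x_t)R^a_t .$$

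As in [10], the defender's payoffs are shifted so that $0\le P^d_t<R^d_t$. An attacker *type* $\theta$ is any list of real numbers $P^a_t<R^a_t$. For an attack distribution $q$, the expected utilities are denoted by $U^d(x,q)$ and $U^a(x,q)$.

**Full-Information Values.** Let $m(\theta)=\min_{x\in X}\max_tU^a_t(x_t)$ be the attacker's minimax utility. Define

$$V(\theta)=\max\{U^d(x,q):U^a(x,q)\ge m(\theta)\},$$
$$S(\theta)=\sup\{U^d_t(x_t): t\text{ is the unique best response to }x\}.$$

The strong Stackelberg value lies between $S$ and $V$, and $V>0$. The optimum of [18] for an unrestricted deception range is also at most $V$. Our 3/4 guarantee is stated for the larger value $V$, and the matching impossibility for the smaller value $S$.

**Quantal Response Model (QR).** A model is a pair $w=(\alpha,\beta)\in\mathbb R^T\times[0,\infty)^T$. It attacks $t$ with probability

$$q_t(x;w)=\frac{e^{\alpha_t-\beta_tx_t}}{\sum_{t'}e^{\alpha_{t'}-\beta_{t'}x_{t'}}}.$$

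Rationality $\lambda$ and payoffs $(R^a,P^a)$ correspond to $\alpha=\lambda R^a$ and $\beta=\lambda(R^a-P^a)$.

## 4 Attacker Deception with Private Payoffs under Uncertainty

The attacker imitates a model $w$ of its choice. The defender learns a model $\hat w$ in $B(w)=\{\hat w:\|\hat w-w\|_\infty\le\delta\}$, where $\delta>0$. Each exponent then changes by at most $2\delta$, so

$$e^{-4\delta}\le q_t(x;\hat w)/q_t(x;w)\le e^{4\delta}.\tag{1}$$

An *uncertainty model* assigns to each $w$ a nonempty set $\mathcal N(w)$ of distributions on $B(w)$. It is *Bayesian* if each set is a singleton, which includes exact learning. It is *maximin*, as in [18], if each set contains all distributions on $B(w)$.

A defense function $H$ is a Borel map from learning outcomes to lotteries over $X$. The defender draws $x$ from $H(\hat w)$, and the attack is drawn from $q(x;w)$. Let $A(w)$ and $D(w)$ be the infima, over $\mathcal N(w)$, of the attacker's and the defender's expected utilities. The defender's value is

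$$\mathrm{Val}(\theta)=\lim_{\epsilon\downarrow0}\ \inf\{D(w):A(w)\ge\sup A-\epsilon\}.$$

Ties are thus broken against him. A *defense* is a countable lottery over defense functions, whose result is announced before the attacker moves. Its value is the corresponding average.

A *guarantee* is a nondecreasing function $g:(0,\infty)\to[0,\infty)$. We write $I(g)=\int_0^\infty g(u)u^{-2}du$. For example, the guarantee "$c\tau$ whenever the full-information value is at least $\tau$" has $I(g)=c$. We first ask:

*Which guarantees can a deceptive attacker defeat, whatever the defender does?*

**Theorem 1 (Power of deception).** *If $I(g)>3/4$, there are a one-resource game and a finite set of types such that, under every Bayesian model, every defense has $\mathrm{Val}(\theta)<g(S(\theta))$ for one of these types. If $I(g)>1$, this holds under every uncertainty model. Both claims also hold if ties favor the defender.*

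The proof combines two sources of attacker utility. A type can copy another type (Lemma 1), and it can split its attacks between two targets to hide which one it values.

**Lemma 1 (Imitation chain).** *Let $\varphi_t\le1$ be nonincreasing affine functions on $[0,1]$, and let $0<u_1<\dots<u_n<u_{n+1}=\infty$. Let type $\theta_i$ have $U^a_t=\varphi_t-U^d_t/u_i$, and let $r_i$ be its optimal utility against a given defense. Then*

$$\sum_{i=1}^n\mathrm{Val}(\theta_i)\Big(\frac1{u_i}-\frac1{u_{i+1}}\Big)\le1-r_1 .$$

*Proof.* By averaging, it suffices to treat one defense function. Define $A_{n+1}$ and $r_{n+1}\le1$ using the utility $\varphi$. For every $w$,

$$r_{i+1}\ge A_{i+1}(w)\ge A_i(w)+(1/u_i-1/u_{i+1})D(w).$$

Under either tie-breaking rule, some sequence of models has $A_i\to r_i$ and $D\to\mathrm{Val}(\theta_i)$. Take the limit and sum over $i$. ∎

*Proof of Theorem 1.* By approximating $g$ from below with step functions, choose the $u_i$ so that

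$$\Sigma=\sum_ig(u_i)(1/u_i-1/u_{i+1})$$

exceeds 3/4, or 1 for the second claim. Fix a small $\gamma>0$. The game has two targets $a,b$ with $(P^d,R^d)=(0,\gamma u_1)$, and targets $j=1,\dots,n$ with $(P^d,R^d)=(u_j,(1+\gamma)u_j)$. Define types $\theta^a_i$ as in Lemma 1 from

$$\varphi_a=1-\frac{x_a}{1-\gamma},\qquad\varphi_b=0,\qquad\varphi_j=1-\frac{nx_j}{\gamma}.$$

Define $\theta^b_i$ by exchanging $a$ and $b$.

Put coverage $1-\gamma$ on $a$, none on target $i$, and $\gamma/n$ on each of the other $n$ targets. Type $\theta^a_i$ then gets 0 at target $i$ and a negative utility elsewhere. Hence $S(\theta^a_i)\ge u_i$, and likewise $S(\theta^b_i)\ge u_i$. If a defense met the guarantee for all these types, Lemma 1 would give

$$\Sigma\le1-(r^a_1+r^b_1)/2.\tag{2}$$

Let the attacker imitate $\beta=0$, with $q$ tending to the uniform distribution on $\{a,b\}$. Under a Bayesian model, $\theta^a_1$ and $\theta^b_1$ face the same expected coverage $\bar x$, and $\bar x_a+\bar x_b\le1$. Type $\theta^a_1$ gets at least $\frac12(1-\frac{\bar x_a}{1-\gamma})-\gamma-o(1)$, and symmetrically for $\theta^b_1$. Therefore

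$$\frac{r^a_1+r^b_1}{2}\ge\frac12-\frac1{4(1-\gamma)}-\gamma.\tag{3}$$

The right side tends to 1/4 as $\gamma\to0$, so (2) contradicts $\Sigma>3/4$.

Under any uncertainty model, each of these two types secures $-\gamma$ in the limit by attacking the target where $\varphi=0$. For small $\gamma$, (2) then contradicts $\Sigma>1$. ∎

## 5 Defender Counter-Deception

**Main Result.** Both thresholds of Theorem 1 are attained as $\delta\to0$, by defenses that use no information about the attacker's payoffs.

**Theorem 2 (Universal defense).** *There is a function $\varepsilon(\delta)=O(\sqrt{\delta\log(1/\delta)})$, independent of the game, such that the following hold in every security game for $0<\delta\le1/2$.*

1. *If $I(g)<\frac34(1-\varepsilon(\delta))$, one defense has $\mathrm{Val}(\theta)\ge g(V(\theta))$ for every type and every uncertainty model.*
2. *If $I(g)<e^{-14\delta}$, one defense has $\mathrm{Val}(\theta)\ge g(V(\theta))$ for every type under the maximin model.*
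3. *Suppose that the attacker is maximin, while $D(w)$ is computed under a true error distribution in which $\hat\alpha_1$ has no atoms. Then one defense has $\mathrm{Val}(\theta)\ge(1-\delta)e^{-8\delta}S(\theta)$ for every type and every such distribution.*

Since $I(g)=\infty$ for $g(u)=cu$ with $c>0$, part 3 fails for every positive constant without the defender's private knowledge.

Following [10], call the worst ratio of the defender's value to the full-information value the *efficiency* of a defense. We measure it against $V$.

**Corollary 1.** *Over any set of types whose values $V$ lie within a factor $h$ of each other, efficiency $\frac{3/4-o(1)}{1+\ln h}$ is achievable as $\delta\to0$. Under Bayesian models, the constant 3/4 is optimal for every $h>1$. For the set of all types, one may take $h=\max_tR^d_t/v$, where $v$ is the defender's maximin value. In every game where this $h$ is at least 2, no defense has efficiency above $3/(1+\ln(h/2))$ over all types.*

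The last claim shows that our defense is within an absolute constant of optimal in each such game, and not only in the worst one.

The proof of part 1 has three steps: (i) we construct a punishment that works for all types; (ii) we analyze how the attacker responds to an offer backed by it; and (iii) we randomize the offer. Parts 2 and 3 and the corollary are proved in Appendix A.

### 5.1 Punishing without Knowing the Payoffs

Fix a type and let $R^*=\max_tR^a_t$. Covering every target with probability $1/T$ shows that $R^*>m(\theta)$. Define the attacker's *loss* by

$$\ell_t(x_t)=\frac{R^*-U^a_t(x_t)}{R^*-m(\theta)},\qquad\ell(x,q)=\sum_tq_t\ell_t(x_t).$$

The attacker minimizes its loss. Each $\ell_t$ is nonnegative, increasing and affine, and some target $t^\circ$ has $\ell_{t^\circ}(0)=0$. The minimax coverage $y\in X$ has $\min_t\ell_t(y_t)=1$.

A defender who knows the type can therefore inflict loss 1. A fixed coverage with one resource inflicts only $1/T$ on some type. Coverage that adapts to the imitated behavior does far better.

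**Lemma 2 (Universal punishment).** *For every model $w$, the concave program*

$$\max_{x\in X}\ \sum_t\int_1^{x_t}\frac{e^{\alpha_t-\beta_tc}}{c}\,dc$$

*has a unique solution $x=F(w)$. It satisfies $\ell(x,q(x;w))\ge3/4$ for every type.*

*Proof.* The integrands are strictly decreasing, so the objective is strictly concave. Each term is at most 0 and tends to $-\infty$ as $x_t\to0$. The maximizer thus exists, is unique and is strictly positive. The first-order condition in the direction $y-x$, divided by $\sum_te^{\alpha_t-\beta_tx_t}$, is

$$\sum_tq_t(x;w)\,\frac{y_t}{x_t}\le1.\tag{4}$$

For every $x_t>0$ we also have

$$\ell_t(x_t)\ge1-\frac{y_t}{4x_t}.\tag{5}$$

Indeed, if $x_t\ge y_t$ then $\ell_t(x_t)\ge1$. Otherwise $\ell_t(x_t)\ge x_t/y_t$ because $\ell_t$ is affine, and $r+1/(4r)\ge1$ for all $r>0$. Average (5) under $q(x;w)$ and apply (4). ∎

With one resource, the solution satisfies $x=q(x;w)$. Each target is covered as often as it is predicted to be attacked.

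### 5.2 Analyzing the Attacker's Response

The defender reads the learned slopes as a request for a coverage vector. He grants it if it leaves him utility at least $s$.

> **Algorithm 1: The defense function $H_s$, for $s>0$**
>
> 1. Given $\hat w=(\hat\alpha,\hat\beta)$, set $\hat x_t=e^{-\hat\beta_t-\delta}$ for all $t$.
> 2. If $\hat x\in X$ and $U^d(\hat x,q(\hat x;\hat w))\ge s$, *accept* and play $\hat x$.
> 3. Otherwise, *reject* and play $F(\hat w)$.

For $s\le V(\theta)$, let $C(s)=\min\{\ell(x,q):U^d(x,q)\ge s\}$ be the attacker's least loss from conceding $s$. This function is nondecreasing.

**Observation 1.** *For $0\le s\le V(\theta)$, we have $C(s)\le s/V(\theta)$.*

*Proof.* Let $(x^*,q^*)$ attain $V$, so that its loss is at most 1. Put $\mu=s/V$ and $q=\mu q^*+(1-\mu)e_{t^\circ}$. Set $x_t=\mu q^*_tx^*_t/q_t$, or $x_t=0$ if $q_t=0$. Then $x\le x^*$, so $x\in X$.

Utilities are linear in the numbers $q_t$ and $q_tx_t$. Hence $(x,q)$ is equivalent to playing $(x^*,q^*)$ with probability $\mu$ and an uncovered attack on $t^\circ$ otherwise. Its loss is at most $\mu$, and it gives the defender at least $\mu V$. ∎

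**Lemma 3.** *Suppose that $e^{8\delta}s\le V(\theta)$. Against $H_s$:*

- *(a) an accepted outcome gives the defender at least $e^{-4\delta}s$, and has loss at least $C(e^{-4\delta}s)$;*
- *(b) a rejected outcome has loss at least $f=\frac34e^{-4\delta}$;*
- *(c) for every $\epsilon>0$, some $w$ is accepted at every $\hat w\in B(w)$, always with loss at most $e^\delta C(e^{8\delta}s)+\epsilon$.*

*Proof.* Parts (a) and (b) follow from (1) and Lemma 2, since $U^d_t$ and $\ell_t$ are nonnegative.

For (c), take a pair attaining $C(e^{8\delta}s)$. Perturb it to a strictly positive pair $(x,q)$ with $U^d(x,q)\ge e^{7\delta}s$, changing the loss arbitrarily little. Set $\beta_t=\ln(1/x_t)$ and $\alpha_t=\ln q_t+\beta_tx_t$, so that $q(x;w)=q$.

Every $\hat w\in B(w)$ gives $e^{-2\delta}x\le\hat x\le x$. Thus $\hat x\in X$ and $U^d_t(\hat x_t)\ge e^{-2\delta}U^d_t(x_t)$. Moreover,

$$0\le\beta_t(x_t-\hat x_t)\le2\delta x_t\ln(1/x_t)\le\delta,$$

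so $e^{-\delta}q\le q(\hat x;w)\le e^\delta q$. Together with (1), this gives

$$U^d(\hat x,q(\hat x;\hat w))\ge e^{-7\delta}U^d(x,q)\ge s.$$

The request is therefore accepted. Since $\hat x\le x$, its loss is at most $e^\delta\ell(x,q)$. ∎

### 5.3 Completing the Proof of Theorem 2(1)

By Observation 1, conceding slightly less than $3V/4$ costs the attacker less than being punished. One difficulty remains: $C$ may jump near $s$, and a Bayesian attacker may then gamble on the error. We randomize $s$ to make this unlikely.

**Proposition 1.** *For every $\tau>0$, one defense has $\mathrm{Val}(\theta)\ge\frac34(1-\varepsilon(\delta))\tau$ for all types with $V(\theta)\ge\tau$, under every uncertainty model.*

*Proof.* Let $\eta=\sqrt\delta$ and $J=\lceil\sqrt{\ln(1/\delta)/\delta}\,\rceil$, and put

$$s_j=\tfrac34(1-\eta)\,\tau\, e^{-12j\delta}.$$

Announce $H_{s_j}$ with $j$ uniform in $\{1,\dots,J\}$. Write $C_j=C(e^{-4\delta}s_j)$. Observation 1 gives $0\le C_J\le\dots\le C_0\le(1-\eta)f$.

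Since $e^{8\delta}s_j=e^{-4\delta}s_{j-1}$, Lemma 3(c) bounds the attacker's optimal loss against $H_{s_j}$ by $e^\delta C_{j-1}$. Consider a model whose loss is within $\epsilon$ of optimal. Let $\rho$ be its rejection probability under any distribution in its set $\mathcal N(w)$. By Lemma 3(a,b),

$$(1-\rho)C_j+\rho f\le e^\delta C_{j-1}+\epsilon .$$

Let $\rho_j$ be the limit, as $\epsilon\downarrow0$, of the supremum of these probabilities. Then

$$\rho_j\le\frac{C_{j-1}-C_j}{f-C_j}+\frac{e^\delta-1}{\eta}\le\ln\frac{f-C_j}{f-C_{j-1}}+\frac{e^\delta-1}{\eta}.$$

The logarithms telescope to at most $\ln(1/\eta)$. By Lemma 3(a), the defender gets at least $\frac1J\sum_j(1-\rho_j)e^{-4\delta}s_J$. This is at least $\frac34(1-\varepsilon(\delta))\tau$, where

$$\varepsilon(\delta)=\eta+(12J+4)\delta+\frac{\ln(1/\eta)}{J}+\frac{e^\delta-1}{\eta}=O\big(\sqrt{\delta\log(1/\delta)}\big).\qquad∎$$

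**Proposition 2.** *Suppose that for every $\tau>0$ some defense obtains $\kappa\tau$ against all types with $V\ge\tau$. If $I(g)<\kappa$, then some defense obtains $g(V(\theta))$ against every type.*

*Proof.* Choose $\xi>1$ with $\xi I(g)\le\kappa$. For $k\in\mathbb Z$, put $\tau_k=\xi^k$ and $\Delta_k=g(\tau_{k+1})-g(\tau_k)$. Since $I(g)$ is finite, $g(0+)=0$. Use the defense for $\tau_k$ with probability $\Delta_k/(\kappa\tau_k)$. These probabilities sum to

$$\frac\xi\kappa\sum_k\Delta_k\int_{\tau_{k+1}}^\infty\frac{du}{u^2}\le\frac\xi\kappa I(g)\le1 .$$

Assign the remaining probability arbitrarily. Utilities are nonnegative, so if $\tau_K\le V<\tau_{K+1}$, the defender gets at least $\sum_{k\le K}\Delta_k=g(\tau_{K+1})\ge g(V)$. ∎

Propositions 1 and 2 prove part 1 of Theorem 2. Appendix C shows that the threshold is also 3/4 in the best-response model of [10], with unrestricted reports and randomized policies.

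## 6 Counter-Deception without a Behavior Model

We now allow the attacker to change its behavior at any time. The game lasts $N$ rounds. In each round, the defender announces a coverage vector and the attacker picks a target. The attack is publicly detected with a known probability $p>0$, independently of everything else. The defender observes only detected attacks.

The defender commits to a strategy, and the attacker uses any strategy whose expected total utility is within $o(N)$ of optimal. The defender's value is the limit inferior of his expected average utility.

Let $Z$ be the set of distributions over pairs $(t,c)$, where $c\in\{0,1\}$ records whether the attacked target $t$ is covered. Utilities and losses are linear on $Z$.

**Theorem 3 (Enforcing a menu).** *Let $M\subset Z$ be finite and nonempty, and let $0<\mu<3/4$. One defender strategy has value at least*

$$\mu\cdot\min\{U^d(z):z\in\operatorname{argmax}_MU^a\}$$

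*against every type with $\max_MU^a\ge m(\theta)$. If ties favor the defender, the minimum can be replaced by the maximum.*

The defender offers each outcome in $M$, diluted with uncovered attacks. If every offer is refused, he runs an online version of Lemma 2. Appendix B gives the proof, along with that of the following consequence.

**Corollary 2.** *(a) In the repeated game, every guarantee with $I(g)<3/4$ is achievable with respect to $V$. Every guarantee with $I(g)>3/4$ fails in some game, even with respect to $S$.*

*(b) Suppose that $X$ is given by a budget $L$, that types $\theta_1,\dots,\theta_k$ have a known prior $\pi$, and that ties favor the defender. For any $\mu<3/4$, a strategy obtaining a fraction $\mu$ of the optimal expected value can be constructed in polynomial time.*

## 7 Summary

An attacker with private payoffs can take one quarter of the utility level that the defender aims for, and no more. The reason is that proportionally fair coverage punishes all types at once. In the worst case, learning uncertainty does not help against a Bayesian attacker, but it recovers the missing quarter against a maximin attacker.

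The guarantees assume commitment and a utility-maximizing attacker. They are measured from the defender's worst payoff, so they can fall below his maximin value against nearly zero-sum attackers. Parts 2 and 3 of Theorem 2 use highly discontinuous defense functions, and are best read as showing how strong the maximin assumption is. We do not claim that the rate $\varepsilon(\delta)$ is optimal.

## Appendix A. Remaining Proofs for Section 5

Fix a dense sequence $x^1,x^2,\dots$ in $X$. The sets $E_j=\mathbb Q+j\sqrt2$, for $j\ge1$, are disjoint, countable and dense in $\mathbb R$.

### A.1 Proof of Theorem 2(2)

Let $V(\theta)\ge\tau$ and $s=e^{-10\delta}\tau$. Modify $H_s$ so that, on rejection, it plays $x^j$ whenever $\hat\alpha_1\in E_j$. Parts (a) and (c) of Lemma 3 are unaffected.

The rejected models form a relatively open set. If $B(w)$ contains a rejected model, then by perturbing $\hat\alpha_1$ we find, for every $j$, a rejected model in $B(w)$ with $\hat\alpha_1\in E_j$. The worst-case loss of $w$ is then at least $\sup_j\min_t\ell_t(x^j_t)=1$.

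By Lemma 3(c) and Observation 1, the optimal loss is at most $e^\delta C(e^{-2\delta}\tau)\le e^{-\delta}<1$. Every nearly optimal $w$ is therefore always accepted, and the defender gets at least $e^{-14\delta}\tau$. Apply Proposition 2. ∎

### A.2 Proof of Theorem 2(3)

With probability $\delta$, play a uniformly random $x\in X$. With the remaining probability, play $x^j$ if $\hat\alpha_1\in E_j$, and otherwise play the lexicographically first maximizer of $U^d(x,q(x;\hat w))$.

Every $x^j$ occurs within every $B(w)$. The worst-case loss of $w$ is thus exactly

$$\delta\,\mathbb E_x\,\ell(x,q(x;w))+(1-\delta)\max_x\ell(x,q(x;w)),$$

where $\mathbb E_x$ is the uniform average over $X$.

We always have $\ell(x,q(x;w))\ge\min_t\ell_t(x_t)$. QR with the true payoffs approaches equality uniformly in $x$ as $\lambda\to\infty$. Hence, along any sequence of models whose worst-case loss tends to the optimum,

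$$\mathbb E_x\big[\ell(x,q(x;w))-\min_t\ell_t(x_t)\big]\to0.$$

Fix $\epsilon>0$. On some set $O\subseteq X$ of positive volume, one target $t$ is the best response by a fixed margin and $U^d_t(x_t)>S-\epsilon$. It follows that $\sup_{x\in O}q_t(x;w)\to1$. Since $\epsilon$ is arbitrary, $\liminf\max_xU^d(x,q(x;w))\ge S$.

Under the true distribution, $\hat\alpha_1$ almost surely lies in no $E_j$. Two applications of (1) give $D(w)\ge(1-\delta)e^{-8\delta}\max_xU^d(x,q(x;w))$. ∎

### A.3 Proof of Corollary 1

Rescale the values to lie in $[1,h]$. The guarantee $g(u)=c\min(u,h)\mathbf 1[u\ge1]$ has $I(g)=c(1+\ln h)$, so Theorem 2 gives the first claim. For optimality, run the proof of Theorem 1 with all $u_i\in[1,h)$ and $(1+\gamma)u_n\le h$. All its types then have values in $[1,h]$.

Now fix any game. Let target $t_1$ have the largest defender reward $\bar R$, and let $t_0$ have the smallest $P^d_t$. Then $P^d_{t_0}\le v\le V(\theta)\le\bar R$ for every type. Put $\varphi_{t_1}=1$. If $t_0\ne t_1$, put $\varphi_{t_0}=1-2x_{t_0}$. Put $\varphi_t=0$ at all other targets.

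For $u\in[v,\bar R/2]$, consider the type with utility $\varphi-U^d/u$. The coverage $(e_{t_0}+e_{t_1})/2$ shows that its minimax utility is at most 0. Some mixture of an uncovered attack on $t_0$ and a covered attack on $t_1$ has $U^d=u$ and $\varphi=1$. This mixture is realized by a pair $(x,q)$ with $x\le e_{t_1}$. Hence this type has $V\ge u$.

By the minimax theorem, some $q$ has $U^d(x,q)\le v$ for all $x$. Imitating it arbitrarily closely with $\beta=0$ gives the type $u=v$ utility at least $-2$ in the limit. If a defense has efficiency $c$, Lemma 1 on increasingly fine grids in $[v,\bar R/2]$ gives $c(1+\ln(h/2))\le3$. ∎

## Appendix B. Proofs for Section 6

### B.1 Proof of Theorem 3

Constants below may depend on the game, the type, $M$ and $p$.

**Offers.** For each $z\in M$ and each target $t$, form the offer $\mu z+(1-\mu)(t,0)\in Z$. Fix a sequence of pairs $(t_i,c_i)$ whose counts match the offer's frequencies within $2T$ on every prefix. Always choosing the pair with the largest deficit achieves this, since the deficits stay above $-1$ and sum to 0.

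The defender goes through the offers in a fixed order. In the $i$-th round of an offer he plays $c_ie_{t_i}$. A detected attack on a target other than $t_i$ ends the offer. At most $|M|T$ such deviations are detected, so at most $|M|T/p$ occur in expectation.

**Punishment.** After the last offer, he runs projected gradient ascent on

$$X'=(1-\gamma)X+(\gamma/T)\mathbf 1\subseteq X,\qquad\gamma=N^{-1/4}.$$

If he plays $x_n$ in round $n$ and detects an attack on $t_n$, he uses the vector $G_n=e_{t_n}/(p\,x_{n,t_n})$. Otherwise he uses $G_n=0$.

We use the standard regret bound [19]. On a compact convex set of diameter at most $d$, for at most $N$ vectors of norm at most $\Gamma$, step size $d/(\Gamma\sqrt N)$ gives $\sum_n\langle G_n,y'-x_n\rangle\le d\Gamma\sqrt N$ for every $y'$ in the set. Here $d=\sqrt T$ and $\Gamma=T/(p\gamma)$.

Take $y'=(1-\gamma)y+(\gamma/T)\mathbf 1$. Given the past and $t_n$, the $n$-th term has mean $y'_{t_n}/x_{n,t_n}-1$. Let $n_0$ be the expected number of punishment rounds. Summing over those rounds gives

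$$(1-\gamma)\,\mathbb E\sum_n\frac{y_{t_n}}{x_{n,t_n}}\le n_0+O(N^{3/4}).$$

By (5), their expected total loss is at least $\frac34n_0-O(N^{3/4})$.

**The attacker's response.** Let offer $j$ have loss $\ell^{(j)}$ and expected duration $n_j$. The total expected loss is at least

$$\sum_jn_j\ell^{(j)}+\tfrac34n_0-o(N).$$

The least loss of an offer is $\ell^*=\mu\min_M\ell\le\mu<3/4$. It is attained only by offers built from some $z\in\operatorname{argmax}_MU^a$, and each such $z$ has an offer attaining it.

The attacker can reach any offer in $O(1)$ expected rounds and then follow it, so its optimal total loss is at most $N\ell^*+O(1)$. There are finitely many offers. Hence every nearly optimal strategy spends all but $o(N)$ expected rounds following offers of loss $\ell^*$. An offer built from $z$ gives the defender at least $\mu U^d(z)$ per round, up to $O(1)$ in total. Both claims follow. ∎

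### B.2 Proof of Corollary 2

(a) For $\tau\le\max_tR^d_t$, let $M$ be the vertex set of $\{z\in Z:U^d(z)\ge\tau\}$. If $V(\theta)\ge\tau$, then $\max_MU^a\ge m(\theta)$, so Theorem 3 gives $\mu\tau$. Larger values of $\tau$ impose no requirement. Apply Proposition 2.

For the converse, repeat the proof of Theorem 1 with $w$ ranging over the attacker's strategies. Lemma 1 holds up to $o(1)$. Choosing between $a$ and $b$ by a fresh fair coin in each round gives (3).

(b) Solve the linear program

$$\max_{z_1,\dots,z_k\in Z}\ \sum_i\pi_iU^d(z_i)\quad\text{s.t.}\quad U^a_{\theta_i}(z_i)\ge U^a_{\theta_i}(z_j),\quad U^a_{\theta_i}(z_i)\ge m(\theta_i)\quad\forall i,j.$$

Against any defender strategy, each type can copy another type or best-respond in every round. The types' expected empirical outcomes therefore satisfy these constraints up to $o(1)$. By compactness, the program bounds the optimal value from above. Apply Theorem 3 to $M=\{z_1,\dots,z_k\}$. ∎

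## Appendix C. Imitation of Best Responses

In [10], the attacker reports payoffs, and the defender selects a coverage vector and a reported best response to it. We allow all reports and randomized selections.

**Punishment.** Apply Lemma 2 to QR with the reported payoffs, and take a limit point $(x,q)$ as $\lambda\to\infty$. Then $q$ is supported on reported best responses to $x$, and $\ell(x,q)\ge3/4$ for every true type.

**Offer.** The report $\tilde U^a_t(c)=(1+q_t)(x_t-c)$ determines the pair $(x,q)$ and makes all targets tie at $x$. The defender implements this pair if it is feasible and $U^d(x,q)\ge s$. He punishes every other report. By Observation 1, he obtains $s$ whenever $s<\frac34V(\theta)$. Proposition 2 then gives every guarantee with $I(g)<3/4$.

**Impossibility.** In the game of Theorem 1, let the attacker report equal payoffs at $a$ and $b$, with all other targets strictly dominated. Every resulting attack hits $a$ or $b$ at coverage at most 1/2. This gives (3), and the rest of the proof is unchanged. ∎
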